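\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath,mathtools}
\usepackage[round]{natbib}
\usepackage{tikz}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Cand}{\mathcal{C}}
\newcommand{\Prox}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathtt{opt}}
\newcommand{\fav}{\mathtt{top}}
\newcommand{\trim}{\mathtt{trim}}

\title{Representative Proxy Voting by an Exchange Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A set of proxies on a line is \emph{$\theta$-representative} if every possible voter and its nearest proxy favor candidates that are at most $\theta$ apart. Anshelevich, Fitzsimmons, Vaish, and Xia proved that, for rational input and directionally consistent tie-breaking, a smallest such set can be found in polynomial time, even when the proxies may occupy any real positions. Their proof computes all feasible positions of each proxy and controls the number of intervals that these positions form. We give a simpler proof of the same theorem that does neither. For $m$ candidates, we divide the relevant positions into $O(m^2)$ blocks, once and in advance. A short exchange argument then shows that breadth-first search stays exact if it keeps only its leftmost and rightmost points in each block.
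\end{abstract}

\section{Introduction}

Voters who hand their votes to a proxy would like the proxy to vote roughly as they would. If the proxies must be chosen before the electorate is known, this promise has to be made to every possible voter. \citet{AFVX21} formalized the requirement for elections on a line. Each voter follows its nearest proxy, and the proxies are \emph{$\theta$-representative} if this never moves a vote by more than $\theta$.

Their main result (Theorem~3 of their paper) is that the fewest proxies with this property can be found in polynomial time under \emph{unrestricted} positioning, where a proxy may be placed at any real number. Representation is a condition on neighboring proxies, so the task is a shortest path problem. The difficulty is that the graph is infinite.

The original proof describes the entire set of feasible positions of the $j^\text{th}$ proxy, for each $j$ in turn. This set is a union of open, closed, and half-open intervals, and one interval can produce many in the next round. To exclude exponential growth, the proof sorts the intervals into two types relative to each candidate, shows that the contributions of one type merge, and bounds the total by induction. A second computation, running backwards, extracts the proxies.

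\paragraph{Our Contributions}
We prove the same theorem, under the same assumptions, without computing or analyzing the feasible sets.
\begin{itemize}
\item We prove an exchange lemma (Lemma~\ref{lem:exchange}) for a fixed partition of the relevant positions into $O(m^2)$ \emph{blocks}, where $m$ is the number of candidates. Among any positions in one block, the leftmost or the rightmost needs the fewest further proxies. The proof uses a single reflection.
\item The theorem follows by breadth-first search with two points per block (Theorem~\ref{thm:main}). The search has polynomial size by construction, so there are no intervals to classify, merge, or count. The proxies are read off from parent pointers.
\end{itemize}
The proof is self-contained, including ties and bit lengths. We do not claim a better running time.

\section{Related Work}

\citet{AFVX21} give the only earlier proof of the theorem that we know of. We take from it the reduction to neighboring proxies, the left-to-right order of the search, and the use of reflections about candidate bisectors. In particular, our Lemma~\ref{lem:chain} is a version of their Lemma~2 and of their notion of mutual feasibility, and we reprove it below. The blocks and the exchange lemma are what we add. Other work on proxies on a line concerns the quality of the outcome \citep{CMMMO17} or strategic behavior \citep{BM23}.

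\citet{KMPS03} keep the smallest and the largest reachable value in each of several ranges in their approximation scheme for Subset Sum. We prune in the same way, but choose the ranges so that nothing is lost. They are obtained by closing a set of breakpoints under a piecewise linear map, as is commonly done to construct Markov partitions of interval maps.

Finally, the rounding in Lemma~\ref{lem:grid} is the standard half-integer discretization. It appears in competitive facility location \citep{SW09,Mah26}, and it is the one-dimensional form of the region construction of \citet{AD94}.

\section{Preliminaries}

We use the model of \citet{AFVX21}.

\paragraph{Candidates:} The input consists of a set $\Cand$ of rational numbers $0=c_1<\dots<c_m=1$ and a rational threshold $\theta\in(0,1)$. The points $(c_i+c_{i+1})/2$ are the \emph{candidate bisectors}. The \emph{favorite} $\fav(x)$ of a point $x\in\mathbb{R}$ is the candidate nearest to $x$.

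\paragraph{Voters and proxies:} A \emph{proxy arrangement} is a finite nonempty set $\Prox\subset\mathbb{R}$. A voter at $v$ chooses the proxy $p^v\in\Prox$ nearest to $v$. Tie-breaking is \emph{directionally consistent}: each location has a fixed direction, left or right, in which it resolves all ties, whether between candidates or between proxies. The directions are arbitrary, and our algorithm consults them only at the candidate bisectors.

\begin{definition}[\textbf{Representation}]
An arrangement \emph{represents} a voter $v$ if $|\fav(v)-\fav(p^v)|\le\theta$. It is \emph{$\theta$-representative} if it represents every $v\in[0,1]$. A $\theta$-representative arrangement of the least possible size is \emph{optimal}, and this size is denoted by $\opt$.
\end{definition}

Taking $\Prox=\Cand$ shows that $\opt\le m$.

\subsection*{Basic Properties}

Proxies may lie outside $[0,1]$, so we work in the larger interval $\Omega\coloneqq[-1,2]$ and imagine a voter at each of its points. The added voters break ties to the left. The \emph{cell} of $c_i$ is the interval $\{v\in\Omega:\fav(v)=c_i\}$. A proxy at $p\in\Omega$ is acceptable to the voters in
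\[
A(p)\coloneqq\{v\in\Omega:|\fav(v)-\fav(p)|\le\theta\}.
\]
This set is a union of consecutive cells, including the cell of $p$. Its endpoints $L(p)\le p\le R(p)$ depend only on the cell of $p$, and each of them is $-1$, $2$, or a candidate bisector.

\begin{definition}[\textbf{Steps and chains}]
For $p,q\in\Omega$, there is a \emph{step} $p\to q$ if
\[
p\le q\qquad\text{and}\qquad L(q)\le\frac{p+q}{2}\le R(p),
\]
or equivalently, if
\begin{equation}\label{eq:step}
\max\{p,\;2L(q)-p\}\;\le\; q\;\le\; 2R(p)-p.
\end{equation}
A point $p$ is \emph{initial} if $L(p)=-1$ and \emph{final} if $R(p)=2$. A \emph{chain} is a sequence $p_1\to\dots\to p_k$ in which $p_1$ is initial and $p_k$ is final.
\end{definition}

\begin{lemma}\label{lem:chain}
Proxies $p_1<\dots<p_k$ in $\Omega$ represent all voters in $\Omega$ if and only if they form a chain.
\end{lemma}

\begin{proof}
Put $t_0\coloneqq-1$, $t_k\coloneqq2$, and $t_j\coloneqq(p_j+p_{j+1})/2$ for $0<j<k$. The voters who choose $p_j$ form an interval $W_j$ with endpoints $t_{j-1}<t_j$. All voters are represented exactly when $W_j\subseteq A(p_j)$ for every $j$. The proxies form a chain exactly when $L(p_j)\le t_{j-1}$ and $t_j\le R(p_j)$ for every $j$.

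The inclusion implies the two inequalities. Conversely, the inequalities imply the inclusion, except perhaps at a shared left or right endpoint $v$ of $W_j$ and $A(p_j)$. If $v\in\{-1,2\}$, it lies in both intervals. Otherwise, $v$ faces a tie between two proxies and a tie between two candidates. It resolves them in the same direction, so it lies in both intervals or in neither.
\end{proof}

\section{Unrestricted Positioning of Proxies}

Lemma~\ref{lem:chain} suggests searching for a shortest chain while remembering only a few of the points reached. The next example shows that the two extreme points of each \emph{cell} are not enough.

\begin{example}[\textbf{Cells are too coarse}]
Let $\Cand=\{0,0.4,0.6,1\}$ and $\theta=1/3$, and break all ties to the left. The initial points form the cell $[-1,0.2]$, and the final points form the cell $(0.8,2]$. A step leaving the former must have midpoint $0.2$, and a step entering the latter must have midpoint $0.8$. The shortest chains are therefore $(0.4-z)\to z\to(1.6-z)$ with $0.2<z<0.8$. None of them starts at an end of the first cell.
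\end{example}

\subsection{Algorithm for Computing an Optimal Arrangement}

Two points do suffice once the cells are cut into smaller blocks, and this gives the theorem.

\begin{theorem}[\textbf{Optimal unrestricted proxies}; \citealp{AFVX21}]\label{thm:main}
For rational candidates $0=c_1<\dots<c_m=1$, a rational $\theta\in(0,1)$, and any fixed directionally consistent tie-breaking rule, an optimal $\theta$-representative arrangement $\Prox\subset\mathbb{R}$ can be computed in time polynomial in the input length.
\end{theorem}

We first pass to a grid, on which leftmost and rightmost points always exist. We then define the blocks, prove the exchange lemma, and run the search.

\paragraph{The grid}
Let $D$ be the product of the denominators of the candidates, and let $\eps\coloneqq1/(4D)$. All candidates and all endpoints of cells are even multiples of $\eps$. The \emph{grid} is $\Gamma\coloneqq\Omega\cap\eps\mathbb{Z}$. It may be exponentially large, and we never list it.

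\begin{lemma}\label{lem:grid}
A shortest chain in $\Gamma$ has $\opt$ terms, and these form an optimal arrangement.
\end{lemma}

\begin{proof}
Deleting repetitions from any chain gives a $\theta$-representative arrangement, by Lemma~\ref{lem:chain}. It therefore suffices to find a chain in $\Gamma$ with $\opt$ terms.

Take an optimal arrangement. If no proxy is in $[0,1]$, move all proxies toward $[0,1]$ at the same speed until one arrives. This changes no favorite, and no choice of a voter in $[0,1]$. By optimality, each proxy is chosen by some voter in $[0,1]$. It is now within distance $1$ of that voter, so it lies in $\Omega$. Since the leftmost proxy is chosen by some $v\ge0$, all voters $v\le0$ choose it, and they are represented because voter $0$ is. The voters $v\ge1$ are symmetric. By Lemma~\ref{lem:chain}, the proxies form a chain.

Let $\rho$ fix the even multiples of $\eps$ and send every other real number to the nearest odd multiple. This map is nondecreasing, keeps each point of $\Omega$ in its cell, and satisfies $\rho(2a-x)=2a-\rho(x)$ for $a\in\Gamma$. Applying it to \eqref{eq:step} shows that $p\to q$ implies $\rho(p)\to\rho(q)$. Thus $\rho$ takes our chain to a chain in $\Gamma$.
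\end{proof}

From now on, all steps are between grid points. For $p\in\Gamma$, let $d(p)$ be the least number of steps from $p$ to a final point, or $\infty$ if no final point can be reached.

\paragraph{The blocks}
For $q\in\Gamma$, let $f(q)\coloneqq2L(q)-q$ be the reflection of $q$ about $L(q)$. Starting from the first and the last grid point of each cell, apply $f$ repeatedly until the point stops moving or leaves $\Omega$. The grid points visited, including the starting points, are the \emph{landmarks}. By construction,
\begin{equation}\label{eq:closed}
\text{if $s$ is a landmark and $f(s)\in\Omega$, then $f(s)$ is a landmark.}
\end{equation}
If $f(q)\ne q$, then $f(q)<L(q)$, so $f(q)$ is to the left of the cell of $q$. Each starting point thus yields at most $m$ landmarks, and there are at most $2m^2$ in total.

A \emph{block} is either a single landmark or a maximal run of consecutive grid points that are not landmarks. There are at most $4m^2$ blocks, they partition $\Gamma$, and each lies inside one cell.

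\begin{lemma}[\textbf{Exchange lemma}]\label{lem:exchange}
If $x\le p\le y$ lie in one block, then $\min\{d(x),d(y)\}\le d(p)$.
\end{lemma}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[line width=0.8pt,
  pos dot/.style={circle,fill=red,minimum size=4pt,inner sep=0pt}]
\fill[gray!20] (-5,-0.2) rectangle (-2,0.2);
\fill[gray!20] (2,-0.2) rectangle (5,0.2);
\draw[thin] (-5.5,0) -- (5.5,0);
\draw[dashed] (0,-0.3) -- (0,1.6);
\node at (0,-0.55) {$a=L(q)$};
\foreach \u/\lab in {-4.5/x,-3.2/p,-2.5/y,2.5/y',3.7/q,4.5/x'}{
  \node[pos dot] at (\u,0) {};
  \node[anchor=base] at (\u,-0.65) {$\lab$};
}
\draw[->] (-4.5,0.15) to[bend left=28] (4.5,0.15);
\draw[->] (-2.5,0.15) to[bend left=25] (2.5,0.15);
\end{tikzpicture}
\caption{If $x$ cannot step to $q$, then $q$ lies between the reflections $y'$ and $x'$. These again belong to one block (shaded), so the argument can be repeated with them.}
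\label{fig:exchange}
\end{figure}

\begin{proof}
We may assume that $d(p)$ is finite and that $x<y$, so that $[x,y]$ contains no landmark. We use induction on $d(p)$. Since $R(x)=R(p)=R(y)$, the claim holds when $d(p)=0$. Otherwise, take a step $p\to q$ with $d(q)=d(p)-1$. Put $a\coloneqq L(q)$, and let $x'\coloneqq2a-x$ and $y'\coloneqq2a-y$ (see Figure~\ref{fig:exchange}).

If $q\ge x'$, then $a\le(x+q)/2\le(p+q)/2\le R(x)$. Hence $x\to q$, and $d(x)\le d(p)$.

If $q<x'$, then $q\in[y',x']$, because $q\ge2a-p\ge y'$. No landmark $s$ in the cell of $q$ lies in $[y',x']$, since $f(s)=2a-s$ would be a landmark in $[x,y]$ by \eqref{eq:closed}. In particular, the first grid point of that cell is to the left of $y'$, and the last is to the right of $x'$. So $[y',x']$ lies inside the cell and contains no landmark, which means that $y'\le q\le x'$ lie in one block.

Now $L(x')=L(y')=a$, so $x\le y\le a\le y'\le x'$. The pairs $x,x'$ and $y,y'$ both have midpoint $a$, and $a\le(p+q)/2\le R(x)=R(y)$. Hence $x\to x'$ and $y\to y'$. By induction,
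\[
\min\{d(x),d(y)\}\le1+\min\{d(x'),d(y')\}\le1+d(q)=d(p).\qedhere
\]
\end{proof}

\paragraph{Description of the algorithm}
For $X\subseteq\Gamma$, let $N(X)\coloneqq\{q\in\Gamma:p\to q\text{ for some }p\in X\}$. Let $\trim(X)$ consist of the leftmost and the rightmost point of $X$ in each block that meets $X$. Algorithm~\ref{alg:main} is a breadth-first search that trims every layer.

\begin{algorithm}[ht]
\DontPrintSemicolon
$K_1\leftarrow\trim(\{p\in\Gamma:p\text{ is initial}\})$ and $j\leftarrow1$\;
\While{$K_j$ has no final point}{
  $K_{j+1}\leftarrow\trim(N(K_j))$, storing for each point a parent in $K_j$ that steps to it\;
  $j\leftarrow j+1$\;
}
\KwRet{a final point of $K_j$ and its $j-1$ ancestors}
\caption{Breadth-first search with two points per block}
\label{alg:main}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $d(X)\coloneqq\min_{p\in X}d(p)$. Lemma~\ref{lem:exchange} gives $d(\trim(X))=d(X)$. By the definition of $d$, we have $d(N(X))=d(X)-1$ whenever $0<d(X)<\infty$. Lemma~\ref{lem:grid} now gives $d(K_1)=\opt-1$, and so $d(K_j)=\opt-j$ throughout. The algorithm therefore stops at $j=\opt\le m$ with a shortest chain, which is an optimal arrangement.

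For the running time, the values of $L$ and $R$ on each cell and the $O(m^2)$ landmarks are computed directly from their definitions. A block is stored by its two ends, and $K_1$ consists of the ends of the blocks of initial points. By \eqref{eq:step}, the points of a block $B$ to which $p$ can step are the grid points $q$ with
\[
\max\{\min B,\;p,\;2L(\min B)-p\}\;\le\;q\;\le\;\min\{\max B,\;2R(p)-p\}.
\]
Both bounds are multiples of $\eps$, so they are the leftmost and the rightmost such points whenever any exist. Evaluating them for each block and each of the at most $8m^2$ points $p\in K_j$ yields $K_{j+1}$ and its parents in $O(m^4)$ operations. Measured in units of $\eps$, all positions involved are integers of absolute value $O(D)$, so their bit length is linear in that of the input.
\end{proof}

\section{Concluding Remarks}

An optimal arrangement can be found without knowing all the places where each proxy could stand. It is enough to know two of them in each block, and the blocks can be written down before the search begins.

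The threshold $\theta$ entered the proof only through the sets $A(p)$. We used only that $A(p)$ is a union of consecutive cells, contains $p$, and depends on the cell of $p$ alone. The same proof therefore applies when the threshold varies with the favorite candidate of the proxy. The order of the line, on the other hand, is used throughout, and the argument does not address the question of \citet{AFVX21} about more general metric spaces.

\end{document}
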